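# A Short Proof of Logarithmic Regret for Decentralized Learning in Structured Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit online learning in two-sided matching markets where each agent sees only the outcomes of its own requests. Maheshwari, Mazumdar and Sastry showed that their algorithm UCB-DMA has logarithmic stable regret in $\alpha$-reducible markets. We give a short, self-contained proof of this theorem, for the same algorithm and the same range of step sizes, with explicit constants. A one-dimensional calculation replaces the theory of path-length regret, and a one-step recursion replaces two weighted inductions over the market.

## 1 Introduction

A learner surrounded by other learners has to find out both which options are good and which of them it can get. Two-sided matching markets are a basic model of this situation. Agents repeatedly request firms, each firm accepts its favourite applicant, and only accepted agents learn about their utilities. With known preferences, deferred acceptance [GS62] reaches a stable matching without a coordinator. With unknown preferences, one agent's exploration disturbs the feedback of the others.

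Maheshwari, Mazumdar and Sastry [MMS22] proposed UCB-DMA for this problem. Each agent ranks the firms by upper confidence bounds, and a two-armed adversarial bandit routine for each firm decides whether to request or skip it. Their main result [MMS22, Theorem 5] is that the stable regret is logarithmic in the horizon when the market is $\alpha$-reducible.

Their proof imports the path-length regret theorem of [BLLW19], which rests on the mirror descent analysis of [WL18]. That theorem is stated for step sizes $\eta\le 1/162$, and a remark in [MMS22] asserts its extension to $\eta\le 1/50$. The proof then estimates the path length in two ways and runs two weighted inductions over the layers of the market. This leads us to ask:

> **Can the regret bound for UCB-DMA be derived directly from its update rule and a counting argument?**

**Contributions.** We show that it can, with no change to the algorithm or the assumptions. There are two simplifications.

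1. We bound the regret of the two-armed routine in terms of the number of times its *observed* loss changes. The bound comes from comparing a Riemann sum with an integral, and it holds for all $\eta\le1/50$. It needs no path length, Bregman divergence or external regret theorem.
2. We track one quantity per agent: the number of rounds in which it misses its stable match. This number bounds both the agent's regret and the interference it causes in later layers. A single recursion, $S_i\le 25S_{i-1}+|\mathcal A_i|Z$, then proves the theorem.

**Organization.** Section 2 discusses earlier work and what we borrow from it. Sections 3 and 4 recall the model and the algorithm. Section 5 states the theorem and the lemma behind it, and Section 6 concludes. Appendices A–C contain the complete proofs.

## 2 Related works

Our stochastic bandit estimate is the textbook UCB argument [LS20, Chapter 8], with time measured in matches. The only probabilistic result we quote, apart from Jensen's inequality, is the sub-Gaussian tail bound (1).

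The adversarial routine is the two-armed case of the algorithm of Bubeck, Li, Luo and Wei [BLLW19], which builds on [WL18]. It is log-barrier mirror descent with a bias towards the last arm played. Their analysis uses this bias to cancel a second-order term. We borrow their rearrangement of the bias and their comparison of biased and unbiased weights, but we do not need the cancellation. Absorbing error terms into the quantity being bounded is familiar from small-loss bounds, such as the log-barrier bound of [FLLST16]. Our Riemann sum is a one-dimensional form of the be-the-leader argument [KV05].

Stable regret was introduced in [LMJ20]. Decentralized algorithms, analysed by induction over a hierarchy of agents, appear in [SBS21, BSS21, LRMJ21]. Later work includes exponential weights in hierarchical markets [ES24], markets with interviews and firm-side signals [MWXBH26], and protocols that coordinate through acceptances and rejections [CGZ26]. Both [ES24] and [CGZ26] measure performance by counting rounds without the stable matching. These results concern other algorithms, and we know of no proof for UCB-DMA other than the original.

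The closest work is therefore [MMS22] itself. We keep its layer decomposition, its comparison with the policies "always prune" and "never prune", and its separation of index errors from pruning errors. The two charging observations in (L4) below also appear inside its inductions. Our contribution is the direct treatment of the subroutine and the choice of a quantity for which the recursion closes in one step.

## 3 Setting

A market consists of finite sets $\mathcal A$ of agents and $\mathcal F$ of firms, with $|\mathcal A|\le|\mathcal F|$. Agent $a$ has distinct utilities $u_a(f)$, $f\in\mathcal F$, which it does not know. Each firm ranks the agents strictly.

In round $t$, each agent $a$ requests a firm $f_a(t)$. We say that $f$ is *blocked* for $a$ in this round if some agent whom $f$ prefers to $a$ requests $f$. If $f_a(t)$ is blocked for $a$, then $a$ *collides*, earns nothing, and $Y_a(t)=0$. Otherwise $a$ is *matched* and $Y_a(t)=1$. An agent observes only its own outcomes and rewards.

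The $s$-th match of $a$ with $f$ pays $u_a(f)+\zeta_{a,f,s}$, where the noise variables are independent, centred and 1-sub-Gaussian. Let $\hat\mu^{(s)}_{a,f}$ be the mean of the first $s$ such rewards. For $s\ge1$, $\epsilon\ge0$ and either sign, we have [LS20, Chapter 5]

$$
\Pr\Big(\pm\big(\hat\mu^{(s)}_{a,f}-u_a(f)\big)\ge\epsilon\Big)\le e^{-s\epsilon^2/2}. \tag{1}
$$

### 3.1 Preliminaries on matching markets

A matching is *stable* if no agent and firm prefer each other to their assignments, where being unmatched is worst. A *sub-market* consists of nonempty subsets of the agents and the firms, with at least as many firms as agents. A *fixed pair* of a sub-market is an agent and a firm that are each other's first choice within it.

**Definition 1** ([Alc94, Cla06]). A market is *$\alpha$-reducible* if each of its sub-markets contains a fixed pair.

We assume this throughout. Remove all fixed pairs of the market, then all fixed pairs of what remains, and continue until no agent is left. Let $\mathcal A_1,\dots,\mathcal A_K$ be the successive *layers* of removed agents. Write $\mathcal A_{<i}=\bigcup_{j<i}\mathcal A_j$, and define $\mathcal A_{\le i}$ likewise.

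Let $f_a^*$ be the firm removed together with $a$. A firm $f$ is *super-optimal* for $a$ if $u_a(f)>u_a(f_a^*)$, and *sub-optimal* if $u_a(f)<u_a(f_a^*)$.

**Lemma 2.** *Let $a\in\mathcal A_i$. Every agent whom $f_a^*$ prefers to $a$ lies in $\mathcal A_{<i}$. Every super-optimal firm for $a$ is $f_b^*$ for some $b\in\mathcal A_{<i}$.*

*Proof.* The pair $(a,f_a^*)$ is fixed at step $i$, so anyone whom either member prefers to the other was removed earlier. ∎

By Lemma 2, the pairs $(a,f_a^*)$ form a stable matching. It is the only one, because a stable matching must contain the pairs of the first layer, hence those of the second, and so on.

## 4 Description of the Algorithm

We restate UCB-DMA [MMS22, Algorithms 2 and 3]. Each agent $a$ keeps an index $\mathrm{UCB}_{a,f}$ and a request probability $p_{a,f}$ for every firm $f$.

> **UCB-DMA: one round for agent $a$.**
>
> 1. Visit the firms in decreasing order of index, breaking ties by a fixed rule.
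> 2. At firm $f$, *call* the subroutine of $(a,f)$, which draws $P\sim\mathrm{Bernoulli}(p_{a,f})$. If $P=0$, *prune* $f$ and move on. If $P=1$, request $f$ and stop visiting.
> 3. If every firm was pruned, make a *fallback* request to the first firm in the order.
> 4. Record the reward if matched, and update every subroutine that was called.

We generate the coins from independent uniform variables, one for each agent, firm and round, independently of the noise.

### 4.1 Stochastic Bandit Subroutine

Suppose that $a$ has so far been matched $n-1$ times, of which $s$ were with $f$. Fallback matches are included. Then

$$
\mathrm{UCB}_{a,f}=\hat\mu^{(s)}_{a,f}+\sqrt{\frac{2\log g(n)}{s}},\qquad g(n)=1+n\log^2 n,
$$

and the index is $+\infty$ if $s=0$.

### 4.2 Adversarial Bandit Subroutine

Fix $0<\eta\le1/50$. Let $h:\mathbb R\to(0,1)$ be the inverse of the decreasing function $x\mapsto \frac1x-\frac1{1-x}$. The subroutine of $(a,f)$ has state $(\xi,x,p,L)$, initially $(0,\frac12,\frac12,0)$, where $p=p_{a,f}$ and $L$ is the last observed loss.

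At a call, put $\ell=1$ if $f$ is blocked for $a$, and $\ell=-1$ otherwise. The subroutine observes the loss $L'=P\ell$. This is $0$ for a prune, $1$ for a collision and $-1$ for a match. The rest of the new state is given by

$$
\delta=\frac\eta2\,(L'-L)\Big(\frac Pp-\frac{1-P}{1-p}\Big),\qquad \xi'=\xi+\delta,\qquad x'=h(\xi'), \tag{2}
$$

$$
p'=\frac{x'+\beta'P}{1+\beta'},\qquad \beta'=4\eta(1-L'). \tag{3}
$$

This is exactly Algorithm 3 of [MMS22]. In its notation, $\delta=\eta(\hat L^{(\mathrm{pull})}-\hat L^{(\mathrm{prune})})$ and $\Lambda=\beta'/(1+\beta')$ with $\lambda=8\eta$. Its closed-form update is $h(z)=(2+z-\sqrt{4+z^2})/(2z)$, with $h(0)=\frac12$.

## 5 Bounds on the regret of the algorithm

The stable regret of agent $a$ is

$$
\mathcal R_a(T)=\sum_{t=1}^T\Big(u_a(f_a^*)-Y_a(t)\,u_a(f_a(t))\Big).
$$

Let $\Delta$ be the smallest gap $u_a(f_a^*)-u_a(f)$ over all agents $a$ and their sub-optimal firms $f$, with $\Delta=\infty$ if there are none. Let $\rho=\max_{a,f}\max\{u_a(f_a^*),\,u_a(f_a^*)-u_a(f)\}$, which bounds the regret of one round.

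**Theorem 3.** *Suppose that all agents in an $\alpha$-reducible market run UCB-DMA with $0<\eta\le1/50$. For every $T\ge2$ and $i\in[K]$,*

$$
\sum_{j=1}^i\sum_{a\in\mathcal A_j}\mathbb E[\mathcal R_a(T)]\le \rho\,|\mathcal F|\log(T)\Big(\frac{26}\eta+\frac{512}{\Delta^2}\Big)\sum_{j=1}^i25^{\,i-j}|\mathcal A_j|.
$$

*In particular, the left side is $\mathcal O\big(C_i|\mathcal F||\mathcal A|\log(T)(1+1/\Delta^2)\big)$ with $C_i=25^{\,i-1}$.*

The last statement is [MMS22, Theorem 5], where the $\mathcal O$ likewise hides $\rho$ and $1/\eta$. The constants $C_i$ obtained there are also exponential in $i$, with an unspecified base.

**Sketch of the proof.** We count the following events over rounds $1,\dots,T$.

- $N_{a,f}$, $C_{a,f}$ and $M_{a,f}$ count the calls of the subroutine of $(a,f)$ that end in a prune, a collision and a match, respectively. Fallback requests do not contribute to $C_{a,f}$ or $M_{a,f}$.
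- $D_a$ counts the rounds in which $a$ is not matched with $f_a^*$. We say that $a$ *misses* in these rounds.
- $V_a=N_{a,f_a^*}+C_{a,f_a^*}$ counts the unsuccessful calls at $f_a^*$.
- $B_a$ counts the rounds in which $f_a^*$ is blocked for $a$.
- $G_a$ counts the matches of $a$ with super-optimal firms.
- $X_a$ counts the matches of $a$ with a sub-optimal firm whose index in that round is at least that of $f_a^*$.

**Lemma 4.** *Under the assumptions of Theorem 3, put $\Gamma=\frac5\eta\log T$. The following hold for all $a\in\mathcal A$, $f\in\mathcal F$ and $i\in[K]$.*

**(L1)** *The misses decompose as*
$$
D_a\le V_a+\sum_{f\ne f_a^*}(M_{a,f}+C_{a,f}),\qquad \sum_{f\ne f_a^*}M_{a,f}\le V_a+G_a+X_a.
$$

**(L2)** *The index errors satisfy*
$$
\mathbb E[X_a]\le|\mathcal F|\Big(1+\frac{128\log T}{\Delta^2}\Big).
$$

**(L3)** *The subroutines satisfy*
$$
\mathbb E[C_{a,f}]\le3\,\mathbb E[M_{a,f}]+\Gamma,\qquad \mathbb E[V_a]\le4\,\mathbb E[B_a]+\Gamma.
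$$

**(L4)** *The interference between layers satisfies*
$$
\sum_{a\in\mathcal A_i}B_a\le\sum_{b\in\mathcal A_{<i}}D_b,\qquad \sum_{a\in\mathcal A_i}G_a\le\sum_{b\in\mathcal A_{<i}}D_b.
$$

Parts (L1)–(L3) bound $\mathbb E[D_a]$ by $20\,\mathbb E[B_a]+4\,\mathbb E[G_a]$ plus a logarithmic term. Part (L4) charges both $B_a$ and $G_a$ to misses in earlier layers, which gives the recursion. The theorem follows because $\mathcal R_a(T)\le\rho D_a$.

## 6 Conclusions

The regret bound for UCB-DMA uses only the two properties of its adversarial routine stated in (L3), and both follow directly from the update rule. The market enters only through Lemma 2. The proof therefore applies whenever removing fixed pairs exhausts the agents, which is the sequential preference condition of [Eec00]. We have not treated the Thompson sampling variant in the appendix of [MMS22], or the question raised there of whether the exponential growth of $C_i$ can be avoided.

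# Appendix

Appendix A analyses the adversarial subroutine, Appendix B proves Lemma 4, and Appendix C proves Theorem 3.

## A Regret of the Adversarial Subroutine

Fix a pair $(a,f)$. An unindexed sum runs over the calls of its subroutine in rounds $1,\dots,T$. A call is a *switch* if $L'\ne L$. Let $W$ be the number of switches.

**Lemma 5.** *For $T\ge2$ and $y\in\{0,1\}$,*
$$
\mathbb E\Big[\sum(P-y)\ell\Big]\le\frac2\eta\log T+\frac14\,\mathbb E[W].
$$

*Proof.* Up to round $T$ the state takes finitely many values, so all expectations below are finite.

Let $\mathbb E_t$ and $\Pr_t$ condition on the history before round $t$ and on all coins of round $t$ except that of $(a,f)$. This information determines the current state, the value of $\ell$, and whether a call occurs. At a call, $P$ is still $\mathrm{Bernoulli}(p)$, so (2) gives

$$
\mathbb E_t[\delta]=\frac\eta2\big((\ell-L)+L\big)=\frac\eta2\,\ell,\qquad \mathbb E_t|\delta|=\frac\eta2\big(|\ell-L|+|L|\big)\le\frac{3\eta}2. \tag{4}
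$$

Consequently,

$$
\mathbb E_t[(P-y)\ell]=(p-x)\ell+\frac2\eta\,\mathbb E_t[(x-x')\delta]+\frac2\eta\,\mathbb E_t[(x'-y)\delta]. \tag{5}
$$

The coin of the previous call equals $|L|$. Hence (3) gives

$$
(1+\beta)p=x+\beta|L|\quad\text{for some }\beta\in[0,8\eta], \tag{6}
$$

which also holds at the first call, with $\beta=0$. We bound the three terms of (5) in turn.

*First term.* By (6), $p-x=\beta(|L|-p)$. Since $P=|L'|$,

$$
(p-x)\ell\le|p-x|=\beta\,{\Pr}_t(P\ne|L|)\le8\eta\,{\Pr}_t(L'\ne L).
$$

*Second term.* Let $(w,w',q)$ be $(x,x',p)$ if $P=1$, and $(1-x,1-x',1-p)$ if $P=0$. By (2), $|\delta|\le\eta/q$. By (6), $w\le(1+8\eta)q$. So $w|\delta|\le\kappa$, where $\kappa=1.16\,\eta$. The definition of $h$ gives

$$
\delta=(x-x')\Big(\frac1{xx'}+\frac1{(1-x)(1-x')}\Big).
$$

Thus $d=|x-x'|$ satisfies $d\le|\delta|ww'\le\kappa(w+d)$, that is, $d\le\kappa w/(1-\kappa)$. It follows that

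$$
(x-x')\delta\le\frac{\kappa^2}{1-\kappa}\le2\eta^2.
$$

Since $\delta=0$ unless the call is a switch, the second term of (5) is at most $4\eta\Pr_t(L'\ne L)$.

*Third term.* Because $h$ is decreasing, for either sign of $\delta$ we have

$$
(x'-y)\delta=\big(h(\xi+\delta)-y\big)\delta\le\int_\xi^{\xi+\delta}(h(z)-y)\,dz.
$$

These integrals telescope. With $\Xi=\sum\delta$, we obtain

$$
\sum(x'-y)\delta\le\int_0^{\Xi}(h(z)-y)\,dz\le\log(1+|\Xi|).
$$

For $y=0$, the last inequality holds because $h>0$, and because $1/h(z)=z+1/(1-h(z))\ge 1+z$ for $z\ge0$. For $y=1$, the symmetry $1-h(z)=h(-z)$ turns the integral into $\int_0^{-\Xi}h(z)\,dz$, and the same bound applies. By (4) and Jensen's inequality,

$$
\mathbb E\log(1+|\Xi|)\le\log\big(1+\tfrac32\eta T\big)\le\log T.
$$

Now sum (5) over the calls and take expectations. The result is at most $\frac2\eta\log T+12\eta\,\mathbb E[W]$, and $12\eta\le\frac14$. ∎

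## B Proof of the main Lemma

### B.1 Proof of (L1) in Lemma 4

Consider a round in which $a$ misses. If $a$ makes a fallback request, then it pruned $f_a^*$, so $V_a$ counts the round. Otherwise the request comes from a call. That call is either a collision at $f_a^*$, counted by $V_a$, or a match or collision at another firm. This proves the first inequality.

Next, consider a match with $f\ne f_a^*$ that is counted by neither $G_a$ nor $X_a$. Then $f_a^*$ had a larger index than $f$, so it was visited earlier and pruned. Hence $V_a$ counts the round. ∎

### B.2 Proof of (L2) in Lemma 4

We may assume that $a$ has a sub-optimal firm. In a round counted by $X_a$, with matched firm $f$, at least one of the following holds:

$$
\text{(i)}\ \ \mathrm{UCB}_{a,f_a^*}\le u_a(f_a^*)-\Delta/2,\qquad\text{(ii)}\ \ \mathrm{UCB}_{a,f}\ge u_a(f)+\Delta/2.
$$

Each such round is a match. So, in the notation of Section 4.1, no two of them have the same $n$, and no two have the same pair $(f,s)$. We use the elementary bounds $\sum_{s\ge1}e^{-cs}\le1/c$ for $c>0$, and

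$$
\sum_{n\ge1}\frac1{g(n)}\le1+\frac1{g(2)}+\int_2^\infty\frac{dz}{z\log^2z}<3.
$$

By (1), the expected number of rounds of type (i) is at most

$$
\sum_{n,s\ge1}\Pr\bigg(\hat\mu^{(s)}_{a,f_a^*}+\sqrt{\frac{2\log g(n)}s}\le u_a(f_a^*)-\frac\Delta2\bigg)\le\sum_{n,s\ge1}\frac{e^{-s\Delta^2/8}}{g(n)}\le\frac{24}{\Delta^2}.
$$

For type (ii), fix $f$ and put $s_0=32\log g(T)/\Delta^2$. If $s>s_0$, the square root in the index is below $\Delta/4$, so (ii) forces $\hat\mu^{(s)}_{a,f}\ge u_a(f)+\Delta/4$. By (1), the expected number of rounds of type (ii) at $f$ is at most

$$
1+s_0+\sum_{s\ge1}e^{-s\Delta^2/32}\le1+\frac{32\,(\log g(T)+1)}{\Delta^2}\le1+\frac{128\log T}{\Delta^2},
$$

since $g(T)\le T^2$ and $1\le2\log T$. The last expression also exceeds $24/\Delta^2$. There are at most $|\mathcal F|-1$ sub-optimal firms, so adding the bounds proves (L2). ∎

### B.3 Proof of (L3) in Lemma 4

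Fix $(a,f)$ and drop these subscripts. List the successive values of $L$. The list starts with the initial $0$, followed in some order by $N$ zeros, $C$ ones and $M$ minus ones.

A switch is a pair of unequal neighbours in this list. Such a pair contains an entry other than $0$, and it contains an entry other than $-1$. Each entry lies in at most two pairs, and the initial entry in at most one. Therefore

$$
W\le2(M+C),\qquad W\le2(N+C)+1. \tag{7}
$$

Take $y=0$ in Lemma 5. Since $\sum P\ell=C-M$, the first bound in (7) gives

$$
\mathbb E[C-M]\le\frac2\eta\log T+\frac12\,\mathbb E[M+C].
$$

Hence $\mathbb E[C]\le3\,\mathbb E[M]+\Gamma$.

Now take $f=f_a^*$ and $y=1$, so that $V_a=N+C$. A prune contributes $-1$ to $\sum(P-1)\ell$ if $f_a^*$ is blocked, and $+1$ otherwise. At most $B_a-C$ prunes occur in blocked rounds, so

$$
\sum(P-1)\ell\ge N-2(B_a-C)\ge V_a-2B_a.
$$

Lemma 5 and the second bound in (7) give

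$$
\mathbb E[V_a]-2\,\mathbb E[B_a]\le\frac2\eta\log T+\frac12\,\mathbb E[V_a]+\frac14.
$$

Hence $\mathbb E[V_a]\le4\,\mathbb E[B_a]+\frac4\eta\log T+\frac12\le4\,\mathbb E[B_a]+\Gamma$. ∎

### B.4 Proof of (L4) in Lemma 4

Fix a round and let $a\in\mathcal A_i$.

If $f_a^*$ is blocked for $a$, choose an agent $b$ who blocks it. By Lemma 2, $b\in\mathcal A_{<i}$. Agent $b$ misses, because it requests $f_a^*\ne f_b^*$. Different agents $a$ give different agents $b$, since $b$ requests only one firm.

If $a$ is matched with a super-optimal firm, then by Lemma 2 this firm is $f_b^*$ for some $b\in\mathcal A_{<i}$. Again $b$ misses. Different agents $a$ give different agents $b$, since $f_b^*$ accepts only one agent.

Summing over the rounds proves both inequalities. ∎

## C Proof of Theorem 3

Put $Z=|\mathcal F|\log(T)\,(26/\eta+512/\Delta^2)$. For every agent $a$,

$$
\begin{aligned}
\mathbb E[D_a]&\overset{(a)}\le\mathbb E[V_a]+4\sum_{f\ne f_a^*}\mathbb E[M_{a,f}]+(|\mathcal F|-1)\Gamma\\
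&\overset{(b)}\le5\,\mathbb E[V_a]+4\,\mathbb E[G_a]+4\,\mathbb E[X_a]+(|\mathcal F|-1)\Gamma\\
&\overset{(c)}\le20\,\mathbb E[B_a]+4\,\mathbb E[G_a]+4\,\mathbb E[X_a]+(|\mathcal F|+4)\Gamma\\
&\overset{(d)}\le20\,\mathbb E[B_a]+4\,\mathbb E[G_a]+Z.
\end{aligned}
$$

Step (a) uses the first inequalities of (L1) and (L3). Steps (b) and (c) use the second inequalities of (L1) and (L3), respectively. Step (d) uses (L2), together with $|\mathcal F|+4\le5|\mathcal F|$ and $4\le\frac1\eta\log T$.

Let $S_i=\sum_{a\in\mathcal A_{\le i}}\mathbb E[D_a]$, with $S_0=0$. Summing over $a\in\mathcal A_i$ and applying (L4) gives

$$
S_i\le25\,S_{i-1}+|\mathcal A_i|Z,\qquad\text{and so}\qquad S_i\le Z\sum_{j=1}^i25^{\,i-j}|\mathcal A_j|.
$$

A round in which $a$ is matched with $f_a^*$ contributes no regret, and any other round contributes at most $\rho$. Thus $\mathcal R_a(T)\le\rho D_a$, and the left side of Theorem 3 is at most $\rho S_i$. ∎
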